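# A Trade-off between Prophecy Size and Memory in Universal Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *universal controller* is computed from a specification alone. Its moves are guarded by *prophecies*, tree-automaton conditions that are evaluated once a plant is supplied. For a safety specification, the same prophecies serve plants of every size. We ask how large prophecies must be for reaching a goal in plants with at most $n$ states. A distance counter with $n$ states suffices, while the known counterexamples to definable choice on trees give only logarithmic lower bounds. We prove polynomial ones. Suppose that a correct and forward-complete universal controller has $m$ states and draws its prophecies from an alternating parity tree automaton with $k$ states and $d$ priorities. Then $n=O(k^3d+k\log m)$. For safety automata we obtain $n=O(k\log(km))$, which is tight up to a logarithmic factor when $m$ is polynomial. For the safety specification "reach the goal within $D$ steps", we obtain polynomial lower bounds on $k$ regardless of $m$. The proof also reduces the counterexamples of Carayol and Löding to nondeterministic choice automata from exponential to polynomial size.

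## 1 Introduction

Logical controller synthesis combines a temporal specification with a plant model, and the plant usually dominates its cost. Finkbeiner, Metzger, Nayak, and Schmuck [7] separate the two. From a safety specification they compute a *universal controller*, a finite automaton in which every output is guarded by a *prophecy* about the plant. All prophecies derive from one tree automaton, whose size is linear in that of the specification automaton. The approach scales because this tree automaton does not grow with the plant.

How much of this survives when the controller has to make progress? Complete independence from the plant is too much to expect. Steering towards a goal means choosing a node from a subset of an infinite tree, and no tree automaton defines a choice function [9]. This still leaves room for something nearly as good. Alternating automata can count in binary: on finite trees, a distance counter with $n$ values needs only $O(\log n)$ states, two for each bit. Prophecies of polylogarithmic size would be independent of the plant for most practical purposes. We show that they fail on plants with cycles, unless the controller itself is huge.

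**Example 1.** The controller, the plant, and the environment each own one proposition, $o_c$, $o_p$, and $o_e$. The specification is $\Diamond o_p$. The counterpart of a safe prophecy allows an output if $o_p$ can still be enforced afterwards. This prophecy is small, but the controller may follow it forever without seeing $o_p$. A second prophecy allows only outputs that minimize the distance to $o_p$. It is correct, but its obvious automaton needs a state for every possible distance.

**Contribution.** Consider a universal controller with $m$ states that solves $\Diamond o_p$ on all admissible plants with at most $n$ states. Solving includes forward completeness (Def. 1), without which the question is trivial. Let its prophecies be arbitrary Boolean combinations of tests by a tree automaton with $k$ states. We prove the following bounds (Thms. 2 and 4).

| Alternating automaton | Trade-off | Consequence |
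|---|---|---|
| safety (includes those of [7]) | $n=O(k\log(km))$ | $k=\Omega(n/\log n)$ if $m\le n^{O(1)}$ |
| parity, fixed number of priorities (includes CTL) | $n=O(k^3+k\log m)$ | $k=\Omega(n^{1/3})$ if $m\le 2^{n^{2/3}}$ |
| parity | $n=O(k^4+k\log m)$ | $k=\Omega(n^{1/4})$ if $m\le 2^{n^{3/4}}$ |

The bounds already hold for plants that ignore the environment. For these plants, both $(k,m)=(n,1)$ and $(k,m)=(O(1),2^{O(n)})$ are achievable.

The same proofs limit what can be saved within safety. For a deadline of $D$ steps, the tree automaton of [7] has $D+O(1)$ states. This is optimal up to a logarithmic factor among alternating safety automata, and up to a polynomial among alternating parity automata, however large the controller is (Cor. 1).

The main construction is an explicit plant with $O(k^3d)$ states on which every alternating automaton with $k$ states and $d$ priorities treats all states far from the goal alike (Thm. 3).

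**Related Work.** The closest result is Carayol and Löding's proof [3,4] of the theorem of Gurevich and Shelah [9]. They defeat a nondeterministic choice automaton with the set $\{0,1\}^*(0^N0^*1)^M\{0,1\}^*$, where $N$ is linear and $M$ is exponential in the number of states. We borrow their long runs of zeros, their resets after a premature $1$, and their final pumping step. The exponential comes from the pigeonhole principle applied to sets of automaton states, and this is the step we replace. Drucker and Rabinovich [5] give conditions under which winning strategies are definable, whereas we study the size of such definitions on finite plants.

The sequel [8] to [7] learns small CTL prophecies for safety specifications and introduces forward completeness. For hyperproperty verification, Beutner and Finkbeiner [2] prove a logarithmic lower bound on the *number* of prophecies. Wilke's lower bound for alternating tree automata [13] concerns a prescribed language of transition systems. Here the designer may choose the prophecy languages, and plants are deterministic.

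## 2 Preliminaries

Logarithms are binary.

*Plants and Controllers.* We use the architecture of Ex. 1. A *plant* $\mathcal M$ is a finite Moore machine. In state $v$ it outputs the value $o(v)\in\{0,1\}$ of $o_p$, reads the values $a$ of $o_c$ and $b$ of $o_e$, and moves to the state $v(a,b)$. We write $\mathcal M(v)$ for the plant started in $v$. A *controller* is a finite Moore machine that outputs $o_c$ and reads the other two propositions.

*Specifications.* Let $\varphi_\infty=\Diamond o_p$. For finite $D$, let $\varphi_D=\bigvee_{i=0}^{D}\bigcirc^i o_p$, which is a safety specification. A plant is *admissible* for a specification if some controller enforces the specification on it.

*Mazes.* A *maze* is a plant that ignores the environment and has exactly one state with output $1$, the *goal*. The goal is absorbing and reachable from every state. We write $vx$ for the state reached from $v$ on the controller outputs $x\in\{0,1\}^*$. A maze with at most $D$ states is admissible for $\varphi_D$.

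*Tree Automata.* An alternating parity tree automaton $\mathcal B$ has a set $Q$ of $k$ states. We assume $k\ge2$, adding a dummy state if necessary. Each state has a priority from an interval of $d\le k$ integers. For $q\in Q$ and a plant output $\sigma$, the transition $\delta(q,\sigma)$ is a positive Boolean formula over atoms $((a,b),q')$. The formulas may be arbitrarily large.

The acceptance game on a plant has *positions* $(q,v)$, with the priority of $q$. At $(q,v)$, Verifier offers a set of atoms satisfying $\delta(q,o(v))$. Refuter picks an atom $((a,b),q')$ from it, and the play continues at $(q',v(a,b))$. A player who cannot move loses. Verifier wins an infinite play if the largest priority seen infinitely often is even.

We use positional determinacy [6,14]: every position is won by one player, and each player has one positional strategy that wins from all positions won by that player. A position is *true* if Verifier wins it and *false* otherwise. The *type* of $v$ is the set of all $q$ such that $(q,v)$ is true.

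In a *safety automaton* all priorities are $0$. The tree automata of [7] are a special case, with transition $\mathtt{false}$ at unsafe states. A set of CTL formulas over $o_p$ translates into an automaton with two priorities whose size is linear in the number of subformulas [11].

*Universal Controllers.* Following [7], a universal controller $\mathcal U=(S,s_0,\tau,\kappa)$ is a finite deterministic automaton that reads all three propositions, together with a set of plants $\kappa(s,a)$ for every state $s$ and output $a$. These sets are its *prophecies*. On a plant $\mathcal M$, it runs through pairs $(s,v)$ of its own state and the plant's state. The output $a$ is *enabled* at $(s,v)$ if $\mathcal M(v)\in\kappa(s,a)$. A controller is *consistent* from a pair if, started there, it only ever produces enabled outputs.

## 3 Prophecy Size and Memory

We first fix what a universal controller must achieve. It need not be most permissive.

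**Definition 1 (Solving).** $\mathcal U$ *solves* $\varphi$ on $\mathcal M$ if

1. some controller is consistent from the initial pair;
2. every such controller enforces $\varphi$ on $\mathcal M$;
3. whenever a pair is reachable through enabled outputs and has an enabled output, some controller is consistent from it.

Condition 3 is the forward completeness of [8], restricted to reachable pairs. The controllers of [7] satisfy all three conditions on admissible plants. Without condition 3, one could enable everything for $n$ steps and then block unless $o_p$ has occurred. This needs only trivial prophecies and leaves the whole search to whoever extracts a consistent controller.

**Definition 2 (Prophecy size).** $\mathcal U$ is *based on* $\mathcal B$ if, for all $s$ and $a$, whether $\mathcal M(v)\in\kappa(s,a)$ is determined by $o(v)$ and the types of the four successors $v(a,b)$. The *prophecy size* is the number $k$ of states of $\mathcal B$.

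This covers the subautomata sharing of [7], where each prophecy adds a fresh initial state to a common automaton. It also covers all Boolean combinations of such prophecies. For unrelated automata, take $\mathcal B$ to be their disjoint union. Either resource, prophecy size or memory, can do the work.

**Theorem 1.** *Let $n\ge2$.*

*(a) A one-state universal controller based on a safety automaton with $n$ states solves $\varphi_D$, for $n\le D\le\infty$, on all admissible plants with at most $n$ states.*

*(b) A universal controller with $3n^32^n$ states, based on a safety automaton of constant size, solves $\varphi_\infty$ on all admissible plants with at most $n$ states that ignore the environment.*

*Proof.* Both controllers will always enable some output, so only condition 2 needs an argument.

(a) The *rank* of a state is the least number of steps within which the controller can force $o_p$. Finite ranks are below $n$. For $0\le i<n$, let $\delta(q_i,1)=\mathtt{true}$. Let $\delta(q_0,0)=\mathtt{false}$ and $\delta(q_i,0)=\bigvee_a\bigwedge_b((a,b),q_{i-1})$ for $i>0$. Then $(q_i,v)$ is true iff $v$ has rank at most $i$. Enable the outputs $a$ that minimize $\max_b\min(n,\mathrm{rank}(v(a,b)))$. The rank then decreases until $o_p$ holds.

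(b) We use the universal traversal argument of [1]. One safety state tests whether $o_p$ is unreachable. The controller cycles through a fixed word $\xi$. It enables only the current letter of $\xi$, unless that letter makes $o_p$ unreachable, in which case it enables only the other letter.

Choose $\xi$ at random, as $3n^22^n$ blocks of $n$ bits. Until $o_p$ occurs, each block begins with a shortest path to $o_p$ with conditional probability at least $2^{-n}$. So $\xi$ fails on a given plant with probability at most $e^{-3n^2}$. Up to equivalence there are at most $2^nn^{2n}<e^{3n^2}$ plants, so some $\xi$ works for all of them. ∎

Both lower bounds construct a part of a maze in which the prophecies are constant. There, the controller faces a combination lock in the sense of Moore [12].

**Lemma 1.** *Let $(\mathcal M_w)_{w\in I}$ be mazes. Suppose that each has a set $V_w$ of states containing the initial state, and a set of nonempty words called* keys, *such that:*

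*(i) all states reachable from $V_w$ in at most two steps differ from the goal and have the same type $T_w$;*

*(ii) every word that leads from the initial state out of $V_w$ contains a key of $w$ as a factor;*

*(iii) no key of $w$ is a prefix of a key of $w'\ne w$.*

*Let $\theta$ be the number of distinct types $T_w$. If a universal controller with $m$ states, based on $\mathcal B$, solves $\varphi_D$ on every $\mathcal M_w$, then $|I|\le\theta\cdot\min(m,D)$.*

*Proof.* Call an output *good* at a pair if it is enabled and, for both environment outputs, the next pair has an enabled output. The first output of a consistent controller is good. By conditions 1 and 3, we can therefore always play the least good output. This defines a finite consistent controller, which enforces $\varphi_D$ by condition 2.

By (i), the good outputs at $(s,v)$ with $v\in V_w$ depend only on $s$ and $T_w$. For each occurring type $T$, let $\xi_T\in\{0,1\}^\omega$ be the output sequence obtained by running $\mathcal U$ with plant and environment outputs $0$, always choosing the least output that is good for $T$, or $0$ if there is none. The suffix of $\xi_T$ from time $t$ depends only on the state of $\mathcal U$ at time $t$. Hence every suffix already starts at some time below $m$.

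Against the constant environment output $0$, our controller follows $\xi_{T_w}$ until it leaves $V_w$. It must leave, and for finite $D$ it must do so within $D$ steps. By (ii), a key of $w$ starts in $\xi_{T_w}$ at some time $t_w<\min(m,D)$. By (iii), the map $w\mapsto(T_w,t_w)$ is injective. ∎

## 4 Prophecies from Safety Automata

In this section, $\mathcal B$ is a safety automaton. Its types are given by a single fixed point, which allows us to build a hard maze greedily.

For $X_0,X_1\subseteq Q$, let $G(X_0,X_1)$ be the set of all $q$ such that $\delta(q,0)$ is false when exactly the atoms $((a,b),q')$ with $q'\in X_a$ are false. The map $G$ is monotone. Let $F(v)$ be the complement of the type of $v$. Its value $Y$ at the goal is the same in all mazes. Since Refuter wins only finite plays, $F$ is the least assignment with

$$F(\text{goal})\supseteq Y,\qquad F(v)\supseteq G(F(v0),F(v1))\quad\text{for all other }v. \tag{1}$$

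The following maps evaluate a path to the goal all of whose side branches have value $X$:

$$G_\varepsilon(X)=Y,\qquad G_{0u}(X)=G(G_u(X),X),\qquad G_{1u}(X)=G(X,G_u(X)).$$

Let $Z(u)$ be the least $X$ with $G(X,X)\cup G_u(X)\subseteq X$. Such an $X$ also satisfies $G_{au}(X)\subseteq G(X,X)\subseteq X$. Therefore

$$Z(xu)\subseteq Z(u)\quad\text{for all words }x,u. \tag{2}$$

The *lock* for a word $W$ is its string-matching automaton [10], viewed as a maze with states $0,\dots,|W|$. Until $W$ has occurred, the state is $|W|$ minus the length of the longest suffix of the input that is a prefix of $W$. State $0$ is the goal. In a state $r>0$, one letter leads to $r-1$. The other, *wrong* letter does not decrease the state.

**Lemma 2.** *Let $W=xu$ with $|x|\ge\beta\ge1$ and $|u|>k\beta$. Suppose that the prefix $B$ of $W$ of length $\beta$ occurs only once in $W$, and that $Z(W)=Z(u)$. Then $F(r)=Z(u)$ for all states $r\ge|u|$ of the lock for $W$.*

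*Proof.* The uniqueness of $B$ has two consequences.

- (a) A wrong letter leads to a state $\ge|W|-\beta\ge|u|$. Indeed, a match of more than $\beta$ letters after a wrong letter would exhibit a second occurrence of $B$ in $W$.
- (b) Reading $B$ from a state $>\beta$ avoids the goal and leads to $|W|-\beta$. Indeed, the longest match then ends in $B$, so it equals $B$.

Assign $Z(u)$ to each $r\ge|u|$. Assign $G_{u_r}(Z(u))$ to each $r<|u|$, where $u_r$ is the suffix of $u$ of length $r$. By (a) and the definition of $Z(u)$, this assignment satisfies (1). Hence $F(r)\subseteq Z(u)$ for $r\ge|u|$.

For the converse, let $X_0=\emptyset$ and $X_{s+1}=G(X_s,X_s)\cup G_W(X_s)$, so that $X_k=Z(W)$. We show by induction on $s\le k$ that $X_s\subseteq F(r)$ for all $r>s\beta$. The case $s=0$ is trivial. Let $r>(s+1)\beta$. Both successors of $r$ exceed $s\beta$, so $G(X_s,X_s)\subseteq F(r)$.

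Now read $W$ from $r$. By (b), this path first meets the goal at its last letter. All its side branches lead to states above $s\beta$. During the first $\beta$ letters they lead to states $\ge r-\beta$, and afterwards (a) applies. Applying (1) backwards along the path gives $G_W(X_s)\subseteq F(r)$, which completes the induction.

Thus $Z(W)\subseteq F(r)\subseteq Z(u)$ for all $r\ge|u|$. ∎

**Theorem 2.** *Let $1\le n\le D\le\infty$. Suppose that a universal controller with $m$ states, based on an alternating safety automaton with $k$ states, solves $\varphi_D$ on all mazes with at most $n$ states. With $\mu=\min(m,D)$,*

$$n\le(2k+2)\,\bigl(2\log(k\mu)+11\bigr).$$

*Proof.* Let $\ell=\lceil\log(2k+2)\rceil$, $\beta=2\ell+3$, and $L=\lfloor\log\mu\rfloor+1$. For $0\le i\le2k+1$ and $w\in\{0,1\}^L$, form the *block* $x_{i,w}$ as follows: write $i$ with $\ell$ bits, append $w$, insert a $0$ after every bit, and put $110$ in front. In a concatenation of blocks, $11$ occurs only at the beginnings of blocks. If the indices $i$ are distinct, the first $\beta$ letters therefore occur only once.

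Start with any concatenation $u$ of blocks with indices $0,\dots,k$, so that $|u|>k\beta$. For $i=k+1,k+2,\dots$, check whether some $w$ satisfies $Z(x_{i,w}u)\ne Z(u)$. If so, replace $u$ by $x_{i,w}u$, and otherwise stop. By (2) there are at most $k$ replacements. We thus stop at some $i\le2k+1$, with $Z(x_{i,w}u)=Z(u)$ for every $w$.

Let $\mathcal M_w$ be the lock for $x_{i,w}u$, and let $V_w$ consist of its states $r\ge|u|+2$. By Lemma 2, condition (i) of Lemma 1 holds with $\theta=1$. When the lock first leaves $V_w$, the input ends with $x_{i,w}$ without its final $0$. Take this word as the only key of $w$. The keys are distinct and equally long, so (ii) and (iii) hold.

As $2^L>\mu$, the controller does not solve $\varphi_D$ on all $\mathcal M_w$. These mazes have at most $(2k+2)(\beta+2L)+1$ states, and $\beta+2L\le2\log(k\mu)+11$. ∎

## 5 Prophecies from Parity Automata

The monotonicity (2) is specific to a single fixed point. For general automata we use a different maze, which does not depend on the automaton, and we play the strategies of Verifier and Refuter against each other on it.

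### 5.1 Ladders

**Definition 3 (Ladder).** The *ladder* of width $k$ with secret $w\in\{0,1\}^K$ has a goal and the states $(g,i)$ with $1\le g\le K$ and $0\le i<3k$. The states $(g,\cdot)$ form *segment* $g$ and have *height* $g$. The goal has height $0$.

The *entrances* are the states $e_g=(g,0)$ and the goal $e_0$. The initial state is the *root* $e_K$. The *gate* of segment $g$ consists of the $k$ states $(g,i)$ with $(1+w_g)k\le i<(2+w_g)k$. Its first state is $\gamma_g$. The transitions outside the goal are:

- The letter $0$ leads from $(g,i)$ to $(g,i+1)$. From the last state of segment $g$ it leads to $e_{\min(g+1,K)}$.
- The letter $1$ leads from the gate of segment $g$ to $e_{g-1}$. From all other states it leads to the root.

So a $0$ never lowers the height, and sufficiently many zeros lead from any segment to the root. A $1$ leads to an entrance and lowers the height by at most one.

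**Example 2.** Let $k=2$ and $w=0^K$. From $e_g$, the words $001$ and $0001$ descend to $e_{g-1}$, while $1$ and $01$ return to the root. For $g<K$, the word $0^6$ climbs to $e_{g+1}$. A controller satisfies the specification of Ex. 1 by playing $(001)^K$.

**Theorem 3.** *Let $\mathcal B$ be an alternating parity automaton with $k$ states and $d$ priorities. In every ladder of width $k$, all states of height at least $6k^2d$ have the same type.*

For the proof, fix $\mathcal B$ and a ladder with $K\ge H:=6k^2d$.

### 5.2 Conflicts and Regions

Fix positional winning strategies for both players. They define a graph $\mathcal S$ on the positions. A true position has an edge for each atom in the set that Verifier offers there. A false position has an edge for each atom with which Refuter answers some offer there. Edges preserve truth and falsity. The largest priority on a cycle of true positions is even, and on a cycle of false positions it is odd.

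A *conflict* consists of a true position $(q,u)$ and a false position $(q,v)$ with the same $q$. Necessarily $u\ne v$. Its *height* is the smaller of the heights of $u$ and $v$.

If this height is positive, the same transition formula applies at both positions. Verifier's offer at $(q,u)$ is then a legal offer at $(q,v)$, and Refuter answers it with an atom $((a,b),q')$. The positions $(q',ua)$ and $(q',va)$ form a conflict, which we call the *successor* with *letter* $a$. Both positions are reached along edges of $\mathcal S$, and the height drops by at most one.

For a priority $p$, let $\mathcal S_p$ be the subgraph induced by the positions of priority at most $p$. A *root position* is a position $\rho=(q,e_K)$. For a root position $\rho$ in $\mathcal S_p$, let $R_p(\rho)$ be the set of positions reachable from $\rho$ in $\mathcal S_p$, including $\rho$. Let $R_p^-(\rho)$ be the set of those among them that cannot reach $\rho$ in $\mathcal S_p$. The *regions of level $p$* are:

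- the sets $R_p(\rho)$ and $R_p^-(\rho)$;
- if $p$ is not the largest priority, the sets $R_{p+1}(\rho)\cap\mathcal S_p$;
- if $p$ is the largest priority, the set of all true positions and the set of all false positions.

There are at most $3k$ regions of level $p$. Each lies in $\mathcal S_p$, is closed under the edges of $\mathcal S_p$, and is entirely true or entirely false. A *couple* $(E,A)$ consists of a true and a false region of the same level. It *contains* a conflict if the two positions lie in $E$ and $A$.

The argument will take many steps, each of which may lose height. The next lemma provides one height at which every such loss can be undone.

**Lemma 3.** *There is a height $0\le j<H$ with the following properties.*

*(G1) A region that contains $(q,e_j)$ also contains $(q,e_g)$ for some $g>j$.*

*(G2) A couple that contains a conflict of height $j$ also contains one of height greater than $j$.*

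*Proof.* A region and a state $q$ exclude at most one value of $j$, namely the largest $g$ such that $(q,e_g)$ is in the region. A couple likewise excludes at most one value. Each level has at most $9k^2/4$ couples of nonempty regions. In total, at most $d(3k^2+9k^2/4)<H$ values are excluded. ∎

Fix such a $j$. A couple is *live* if it contains a conflict of height greater than $j$, and contains the successor of every such conflict in it. We will show that no couple is live.

### 5.3 Forcing a Return to the Root

Let $P$ and $O$ be the regions of a live couple, in either order. Write $u\bowtie v$ if there is a $q$ with $(q,u)\in P$ and $(q,v)\in O$. Note that $u\bowtie u$ never holds. By erasing loops, we can hold one side almost still while the other advances.

**Lemma 4.** *Let $u\bowtie v$, where both heights exceed $j$, and let $t\ge0$. Then there is an $i<k$ such that*

$$u0^i\bowtie v0^t\qquad\text{or}\qquad u0^i1\bowtie v0^s1\ \text{ for some }s<t.$$

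*The same holds with the roles of the two sides exchanged.*

*Proof.* We show by induction on $t$ that, unless the second alternative holds, there are distinct states $q_0,\dots,q_i$ with $(q_l,u0^l)\in P$ for all $l\le i$ and $(q_i,v0^t)\in O$. Distinctness gives $i<k$. The case $t=0$ is the assumption.

For the step, the conflict between $(q_i,u0^i)$ and $(q_i,v0^t)$ has height greater than $j$, so its successor lies in the couple. If its letter is $1$, the second alternative holds for $t+1$. Otherwise $(q',u0^{i+1})\in P$ and $(q',v0^{t+1})\in O$ for some $q'$. If $q'=q_l$ for some $l\le i$, cut the list after $q_l$. If not, append $q'$. ∎

**Lemma 5.** *There is a state $v$ of height at least $j$ with $e_K\bowtie v$.*

*Proof.* Assume that there is none, and call this assumption $(\ast)$. The idea is to steer the right side onto the same ladder state as the left side.

*Step 1: moving the right side to a gate.* Suppose that $e_g\bowtie v$, where both heights exceed $j$, and that $v0^t=\gamma_f$. Apply Lemma 4. Since $e_g0^i1=e_K$ for all $i<k$, the second alternative contradicts $(\ast)$. Hence

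$$e_g0^i\bowtie\gamma_f\quad\text{for some }i<k. \tag{3}$$

*Step 2: the right side is never below the left.* We claim that there are no $g$ and $v$ such that $e_g\bowtie v$, the height of $v$ exceeds $j$, and zeros lead from $v$ to $\gamma_g$.

Otherwise choose them with $g$ maximal. Then $g>j$, since zeros do not lower the height, and $g<K$ by $(\ast)$. Step 1 gives $e_g0^i\bowtie\gamma_g$. Apply Lemma 4, holding the right side and advancing the left side to $e_{g+1}$. The right side stays in the gate of segment $g$.

The first alternative gives $e_{g+1}\bowtie v'$ with $v'$ in that gate. Zeros lead from $v'$ to $\gamma_{g+1}$, which contradicts maximality. The second alternative gives $e_{g-1}\bowtie e_{g-1}$, which is impossible, or $e_K\bowtie e_{g-1}$, which contradicts $(\ast)$. This proves the claim. In particular,

$$e_g\bowtie e_f\ \text{ and }\ f>j\quad\text{imply}\quad f>g. \tag{4}$$

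*Step 3: moving the right side down.* Start from a conflict of height greater than $j$ in the couple and take successors. The letter $1$ must occur, because zeros alone would lead the left side to the root. After the first $1$ we have $e_g\bowtie e_f$ with $f,g\ge j$. By (G1), we may assume $f,g>j$. Among all such $f$ and $g$, choose $f$ minimal. By (4), $f>g$.

Step 1 gives $e_g0^i\bowtie\gamma_f$. Apply Lemma 4, holding the right side and advancing the left side all the way to the root. The first alternative contradicts $(\ast)$. The second gives $e_{g'}\bowtie e_{f-1}$ with $g'\ge g-1\ge j$. By (G1), we may assume $g'>j$. Since $f-1\ge g>j$, this contradicts the minimality of $f$. ∎

### 5.4 Eliminating Priorities

Returns to the root place both positions of a conflict on cycles. The largest priority of these cycles cannot be both even and odd, so we can remove priorities one at a time, as in the usual recursive analysis of parity games [14].

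*Proof of Theorem 3.* Suppose that two states of height at least $H$ have different types. They give a conflict of height greater than $j$, so the couple of all true and all false positions is live. Choose a live couple $(E,A)$ of least level $p$ and, subject to this, with $|E|+|A|$ minimal.

We first observe:

> If $E'\subseteq E$ is a region of level $p$ and $(E',A)$ contains a conflict of height at least $j$, then $E'=E$.

Indeed, by (G2), $(E',A)$ contains a conflict of height greater than $j$. The successor of any such conflict lies in $(E,A)$, hence in $\mathcal S_p$. It therefore lies in $(E',A)$, because $E'$ is closed in $\mathcal S_p$. So $(E',A)$ is live, and minimality gives $E'=E$.

By Lemma 5 with $P=E$, the couple contains a conflict of height at least $j$ whose true position is a root position $\rho$. Since $R_p(\rho)\subseteq E$, the observation gives $E=R_p(\rho)$.

The region $R_p^-(\rho)$ does not contain $\rho$, so it is a proper subset of $E$. By the observation, every conflict of height at least $j$ in $(E,A)$ has its true position in $C=R_p(\rho)\setminus R_p^-(\rho)$. This set is the strongly connected component of $\rho$ in $\mathcal S_p$. A conflict of height greater than $j$ and its successor provide an edge inside $C$. Hence every position of $C$ lies on a cycle in $\mathcal S_p$.

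Symmetrically, $A=R_p(\rho')$ for a root position $\rho'$, and the false position of every such conflict lies on a cycle in $\mathcal S_p$.

If one of these conflicts had priority $p$, there would be a true cycle and a false cycle, both with largest priority $p$. This is impossible. So all conflicts of height at least $j$ in $(E,A)$ have priority below $p$. Then $p$ is not the least priority, and

$$\bigl(R_p(\rho)\cap\mathcal S_{p-1},\ R_p(\rho')\cap\mathcal S_{p-1}\bigr)$$

is a live couple of level $p-1$. This contradicts the choice of $p$. ∎

It remains to hide a secret above height $H$.

**Theorem 4.** *Let $1\le n\le D\le\infty$. Suppose that a universal controller with $m$ states, based on an alternating parity automaton with $k$ states and $d$ priorities, solves $\varphi_D$ on all mazes with at most $n$ states. With $\mu=\min(m,D)$,*

$$n\le21k^3d+3k\log\mu.$$

*Proof.* Let $L=k+\lfloor\log\mu\rfloor+1$ and $K=H+L$. Consider the $2^L$ ladders of width $k$ with $w_1=\dots=w_H=0$. Let $V_w$ consist of the states of height greater than $H$. Two consecutive steps lower the height by at most one, because no entrance lies in a gate. By Thm. 3, condition (i) of Lemma 1 holds with $\theta\le2^k$.

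A key of $w$ is a word that leads from the root to $e_H$ with all intermediate states in $V_w\setminus\{e_K\}$. For (ii), cut the input at the first exit from $V_w$ and at the last visit to the root before it.

For (iii), let a key $x$ of $w$ be a prefix of a key of $w'$. Neither ladder returns to the root while reading $x$. So both read every $1$ in a gate, and the two runs coincide. They use a gate in each of the segments $H+1,\dots,K$. The two possible gates of a segment are disjoint, so $w=w'$.

As $2^L>2^k\mu$, the controller does not solve $\varphi_D$ on all these ladders. They have $3kK+1$ states. Hence $n\le3k(6k^2d+k+1+\log\mu)$, and the claim follows from $k+1\le k^2d$. ∎

## 6 Deadlines and Choice Functions

With $D=\infty$, Thms. 2 and 4 give the table in the introduction. For constant $k$, Thm. 4 gives $m=2^{\Omega(n)}$, which matches Thm. 1(b) up to the constant in the exponent.

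For finite $D$, memory cannot compensate for small prophecies. The safety automaton for $\varphi_D$ has $D+O(1)$ states, and so does the shared tree automaton of [7]. The next result bounds how far that tree automaton can be compressed.

**Corollary 1.** *Let $2\le D<\infty$, and let $\mathcal U$ solve $\varphi_D$ on all admissible plants, with any number of states. If $\mathcal U$ is based on an alternating parity automaton with $k$ states and $d$ priorities, then $k^3d=\Omega(D)$. If this is a safety automaton, then $k=\Omega(D/\log D)$.*

*Proof.* Apply Thms. 4 and 2 with $n=D$ and $\mu\le D$. ∎

Finally, ladders give small counterexamples to definable choice. For $x\in U\subseteq\{0,1\}^*$, let $t(U,x)$ be the binary tree that labels each node with two bits: whether it lies in $U$, and whether it equals $x$.

**Corollary 2.** *For every $k\ge2$ there is a nonempty set $U\subseteq\{0,1\}^*$, recognized by a deterministic finite automaton with $O(k^4)$ states, with the following property. If a nondeterministic parity tree automaton with at most $k$ states accepts $t(U,x)$ for some $x\in U$, then it also accepts $t(U,x')$ for some $x'\in U\setminus\{x\}$.*

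*Proof.* Take the ladder of width $2k$ with $K=24k^3+1$ and secret $0^K$. Let $U$ be the set of words that lead to its goal. Given an automaton, fix its second input bit to $0$ and add dummy states. This yields an alternating automaton with $2k$ states and at most $k$ priorities. By Thm. 3, the unmarked subtrees generated from ladder states of height at least $K-1$ are all accepted from the same automaton states.

Consider an accepting run on $t(U,x)$. Write $x=y0^i1z$, where $y$ is the longest prefix of $x$ that leads to the root. Then $2k\le i<4k$. The run repeats a state on the nodes $y,y0,\dots,y0^k$, at some distance $1\le c\le k$. At least one number $i'\in\{i-c,i+c\}$ satisfies $2k\le i'<4k$. Let $x'=y0^{i'}1z$, which lies in $U$.

Delete or repeat the loop of transitions to obtain a run along the path to $y0^{i'}1$. The subtree of $t(U,x')$ there equals the subtree of $t(U,x)$ at $y0^i1$, so its run can be reused. The subtrees that branch off at the nodes $y0^l$, on the old and the new path, are unmarked and generated from heights at least $K-1$. Each is therefore accepted from the state that the new run sends to it. Outside the subtree at $y$ nothing changes, so we obtain an accepting run on $t(U,x')$. ∎

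## 7 Conclusions

For safety specifications, prophecies are independent of the plant. For reachability, a forward-complete universal controller needs prophecies that grow polynomially with the plant, unless its own size is exponential in a power of the plant size. This holds with alternation, parity acceptance, and arbitrary Boolean combinations. For safety automata and controllers of polynomial size, counting the distance to the goal is optimal up to a logarithmic factor.

The exact exponent for parity automata remains open. For controllers of polynomial size, it lies between $1/4$ and $1$, and between $1/3$ and $1$ when the number of priorities is fixed.
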